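# When Does Switching Pay? Optimal Treatment Allocation for A/B Testing in Finite Partially Observable Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal designs for A/B tests with carryover effects are known when the system state is observed. Under partial observability, they have been studied mainly for special time series models. This paper treats time-homogeneous partially observable Markov decision processes with finitely many states and observations and with unknown, positive transition and emission probabilities. We determine the exact local asymptotic minimax error for the average treatment effect over all history-dependent designs and all estimators. Given the number of hidden states, a single procedure attains this error whenever the transition and emission matrices have full row rank.

We then show that each switch of treatment loses information about the hidden state. Suppose that the state predicts the outcome and that the signal is below a positive threshold. Then a design with only two switches, analyzed by a difference in means, attains the bound exactly, and every design that switches at a positive rate is inefficient. For nearly observed states we compute the threshold to first order, and we show that just above it only observation-dependent designs do better. Finally, allowing one extra three-valued hidden variable makes the two-switch design optimal at every signal size.

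## 1 Introduction

***Background.*** In many online experiments a single system receives a sequence of treatments, and each treatment affects later outcomes. Sun, Kong, Zhu and Shi (2024) stress two further features of these experiments: the state is only partly observed, and the treatment effect is small. They use a controlled ARMA model, a special partially observable Markov decision process (POMDP). They optimize the error of a moment estimator of the average treatment effect (ATE) over designs that ignore the observations, in the limit of a vanishing effect. The resulting designs can switch frequently.

Their work raises a more general question. In a POMDP with no linear structure, what is the best that any design and any estimator can achieve, and which design achieves it?

***Challenges.*** There are three obstacles.

1. **No sufficient counts.** With an observed state, a design matters only through its state–treatment frequencies. With a hidden state, the information in an observation depends on the whole history.
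2. **Feedback.** A design can use the observations to steer the system toward informative states. With an observed state, the gain can be arbitrarily large (Glynn et al., 2020).
3. **Small but nonzero signals.** A calculation at zero signal does not identify the optimal design at any fixed signal.

***Contributions.*** We study finite, time-homogeneous POMDPs under the local asymptotic minimax criterion. Items 1–4 assume positive transition and emission probabilities.

1. We derive the exact efficiency bound over all designs and estimators (Theorem 1). Under a rank condition, we attain it knowing only the number of hidden states (Theorem 3).
2. We prove an identity that expresses the value of switching as a steering gain minus a posterior variance. Under the rank condition, it characterizes when a two-switch design is optimal (Theorem 2).
3. We show that the two-switch design is exactly optimal for all sufficiently small signals, provided that the state predicts the outcome. Each switch then has a positive cost. Under uniform ratio bounds on the kernels, the threshold does not depend on the number of states (Theorem 4).
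4. For a state that is misread with small probability, we compute the critical signal to first order. Observation-agnostic designs suffice below it and are strictly suboptimal just above it (Theorem 5).
5. Under ergodicity and nondegenerate variances alone, we show that one extra three-valued hidden variable removes every gain over the two-switch design (Theorem 6).

***Outline.*** Section 2 reviews related work. Section 3 gives the efficiency bound and the switching identity. Section 4 derives the optimal designs, and Section 5 discusses their scope. All proofs are in the appendices.

## 2 Related Literature

***Experimental Designs.*** Besides Sun et al. (2024), the closest work is Glynn et al. (2020). For fully observed finite chains and the maximum likelihood estimator, they reduce optimal design to a convex program, and they leave incomplete knowledge of the state space for future study. Theorems 1 and 3 are counterparts of their results for hidden states.

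Li et al. (2023) obtain Neyman-type designs that hold the treatment fixed within independent daily episodes. We have one trajectory and no resets, so one treatment can prepare the state for the other. Wu et al. (2026) exhibit processes in which the best design for a doubly robust estimator depends on the entire history, and they learn designs numerically. Theorems 4 and 5 identify regimes where feedback is and is not useful. Switchback designs are studied under other models and criteria by Bojinov et al. (2023), Wen et al. (2024), and Guo and Liang (2026).

***POMDPs.*** Hu and Wager (2023) find minimax rates for off-policy evaluation under a given behavior policy. Theorem 6 borrows their idea of a hidden variable that responds to long runs of one action. Thorbergsson and Hooker (2018) use dynamic programming to increase Fisher information in partially observed systems. Our measure of signal size follows Farias et al. (2022).

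***Information in Hidden Markov and State Space Models.*** We use several classical tools:

- the missing information principle (Louis, 1982);
- the least favorable direction for the mean of a Markov chain (Greenwood and Wefelmeyer, 1995);
- mixing of the hidden chain given the data (Cappé et al., 2005);
- spectral identification (Anandkumar et al., 2012);
- the duality behind $c$-optimal design (Elfving, 1952).

For linear systems, the merit of constant inputs for estimating a static gain is known (Mårtensson and Hjalmarsson, 2011).

## 3 The POMDP Model and Its Efficiency Bound

### 3.1 Data, ATE, and Designs

***Data.*** The hidden state $X_t$ takes $S$ values, and $X_0$ has a fixed law. At time $t$ the experimenter assigns $U_t\in\{-1,1\}$, after which
$$
X_t\sim P_{U_t}(X_{t-1},\cdot),\qquad \mathbf Y_t\sim O_{U_t}(X_t,\cdot).
$$
The observation $\mathbf Y_t$ takes finitely many values. The outcome is $Y_t=r(\mathbf Y_t)\in[-1,1]$ for a known nonconstant function $r$. The history is $H_t=(U_i,\mathbf Y_i)_{i\le t}$.

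The parameter $\vartheta=(P_1,O_1,P_{-1},O_{-1})$ consists of four unknown stochastic matrices. We write $\|\cdot\|$ for the Euclidean norm and $\operatorname{osc}f=\max f-\min f$.

***ATE.*** Let $\mathbb E_u$ denote expectation under constant treatment $u$, started from the stationary law $\mu_u$ of $P_u$. Put $J_u=\mathbb E_uY_1$ and $\mathrm{ATE}=J_1-J_{-1}$. The relative value function $v_u$ solves
$$
v_u(x)=\mathbb E_u[Y_1-J_u+v_u(X_1)\mid X_0=x].
$$
Let $\sigma_u^2=\mathbb E_u\{Y_1-J_u+v_u(X_1)-v_u(X_0)\}^2$, which is the long-run variance of the outcome. Define the standardized innovation $D_u$, and a second value function $q_u$, by
$$
D_u(x,x',y)=\frac{r(y)-J_u+v_u(x')-v_u(x)}{\sigma_u},\qquad
q_u(x)=\mathbb E_u[D_u^2-1+q_u(X_1)\mid X_0=x]. \tag{3.1}
$$
Both value functions are normalized to vanish at a fixed state. Thus $q_u(x)$ measures the excess variance accumulated by starting from $x$.

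**Assumption 1 (Ergodicity).** Each $P_u$ has a single recurrent class, this class is aperiodic, and $\sigma_u>0$.

**Assumption 2 (Positivity).** All entries of $P_u$ and $O_u$ are positive.

**Assumption 3 (Full rank).** Each $P_u$ and each $O_u$ has rank $S$.

Assumption 2 implies Assumption 1, and it ensures that no observation reveals the state. Assumption 3 holds for almost every parameter when there are at least $S$ possible observations.

***Design.*** A design $\pi$ specifies the law of each $U_t$ given $H_{t-1}$. Following Sun et al. (2024), we call it *observation-agnostic* if it uses only past treatments. Examples are the alternating-time (AT) design $U_{t+1}=-U_t$ and the uniform random (UR) design.

We call a deterministic design a *tree*. Every design is a mixture of finitely many trees. External randomization is allowed, and $H_T$ remains sufficient when it is used.

***Criterion.*** For a design and an estimator, define
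$$
R_{T,c}=\sup_{\|\vartheta'-\vartheta\|\le c/\sqrt T}T\,\mathbb E_{\vartheta'}\{\widehat{\mathrm{ATE}}-\mathrm{ATE}(\vartheta')\}^2 .
$$
The *efficiency bound* $\mathcal V(\vartheta)$ is the common value, when there is one, of
$$
\lim_{c\to\infty}\liminf_{T\to\infty}\inf R_{T,c}\qquad\text{and}\qquad\lim_{c\to\infty}\limsup_{T\to\infty}\inf R_{T,c}.
$$
The infima are over all designs and all estimators. A procedure *attains* $V$ if $\limsup_TR_{T,c}\le V$ for every $c$.

**Example: the two-switch (TS) design.** Let $m=\lceil\log T\rceil$ and $k=\lceil\sqrt T\rceil$. Apply treatment $1$, and then treatment $-1$, for $k$ batches of length $m$ each. Let $\widehat\sigma_u^2$ be $m$ times the empirical variance of the batch means under $u$.

Continue with $-1$ for a fraction $\widehat\sigma_{-1}/(\widehat\sigma_1+\widehat\sigma_{-1})$ of the remaining time, and then apply $1$ until the end. Here $0/0=1/2$, and the fraction is clipped to $[1/m,1-1/m]$. Estimate the ATE by the difference between the mean outcomes of these last two runs.

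**Lemma 1.** *Under Assumption 1, the TS design attains $V_{\rm TS}=(\sigma_1+\sigma_{-1})^2$.*

The TS design uses observations only to choose one switching time. With $\sigma_1/\sigma_{-1}$ supplied, it is observation-agnostic.

### 3.2 The Efficiency Bound

Let $\mathcal H$ be the space of directions $h=(h^P_u,h^O_u)_{u=\pm1}$, consisting of matrices whose rows sum to zero. Write $\mathrm{ATE}'(h)$ for the derivative of the ATE along $h$. If the states were observed, the score along $h$ would be
$$
\Sigma_T(h)=\sum_{t=1}^T\ell_t(h),\qquad
\ell_t(h)=\frac{h^P_{U_t}(X_{t-1},X_t)}{P_{U_t}(X_{t-1},X_t)}+\frac{h^O_{U_t}(X_t,\mathbf Y_t)}{O_{U_t}(X_t,\mathbf Y_t)}.
$$
The design probabilities do not involve $\vartheta$. Hence the score of the actual data is $\mathbb E[\Sigma_T(h)\mid H_T]$. Its second moment is the Fisher information $I_T^\pi(h)$.

**Theorem 1.** *Under Assumption 2, the limit $\Lambda(h)=\lim_TT^{-1}\sup_\pi I_T^\pi(h)$ exists for every $h$. The efficiency bound exists and equals*
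$$
\mathcal V(\vartheta)=\sup_{h\in\mathcal H}\{2\,\mathrm{ATE}'(h)-\Lambda(h)\}. \tag{3.2}
$$

No identifiability is needed here. The bound describes a game: nature picks a direction that moves the ATE, and the experimenter collects information about that direction as fast as possible. A single randomized design achieves the value of this game without knowing the direction.

### 3.3 The Switching Identity and an Efficiency Indicator

Let $\bar r_u(x)=\sum_yO_u(x,y)r(y)$. Define a direction $h^*$ by
$$
h^{*P}_u(x,x')=\frac{uP_u(x,x')}{\sigma_u}\{\bar r_u(x')-J_u+v_u(x')-v_u(x)\},\qquad
h^{*O}_u(x,y)=\frac{uO_u(x,y)}{\sigma_u}\{r(y)-\bar r_u(x)\}.
$$
Then $\ell_t(h^*)=U_tD_{U_t}(X_{t-1},X_t,\mathbf Y_t)$. Put
$$
w=\frac{v_1}{\sigma_1}+\frac{v_{-1}}{\sigma_{-1}},\qquad z=q_{-1}-q_1,\qquad \Delta_t=\frac{U_t-U_{t+1}}2.
$$
The number of switches is $N_T=\sum_{t<T}|\Delta_t|$. Define the *switching surplus* of a design by
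$$
\Gamma_T(\pi)=\mathbb E\sum_{t=1}^{T-1}\Delta_tz(X_t)-\mathbb E\operatorname{Var}\Big(\sum_{t=1}^{T-1}\Delta_tw(X_t)\,\Big|\,H_T\Big). \tag{3.3}
$$

Let $\eta$ be the smallest variance of $w$ under the laws
$$
x'\ \longmapsto\ \text{const}\times P_u(x,x')\,O_u(x',y)\,P_{-u}(x',x''), \tag{3.4}
$$
as $u,x,y,x''$ vary. Thus $\eta$ measures the uncertainty left at a switch even when both neighboring states are revealed. Our efficiency indicator is
$$
\mathrm{EI}=(\eta-\operatorname{osc}z)/2.
$$

**Theorem 2.** *Suppose that Assumption 2 holds.*

*(a) We have $\mathrm{ATE}'(h^*)=\sigma_1+\sigma_{-1}$. Uniformly over designs, and locally uniformly in $\vartheta$,*
$$
I_T^\pi(h^*)=T+\Gamma_T(\pi)+O(1),\qquad \Gamma_T(\pi)\le-\mathrm{EI}\cdot\mathbb EN_T+O(1).
$$

*(b) If $\sup_\pi\Gamma_T(\pi)=o(T)$, then $\mathcal V=V_{\rm TS}$. In particular, this holds when $\mathrm{EI}\ge0$.*

*(c) If Assumption 3 also holds, then $\mathcal V=V_{\rm TS}$ only if $\sup_\pi\Gamma_T(\pi)=o(T)$.*

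Within a run of one treatment, the hidden terms of the score telescope, so the unobserved states inside the run cost nothing. A switch interrupts the cancellation and leaves the hidden term $\pm w(X_t)$. This produces the second term of (3.3).

The first term is the gain from handing the system to the treatment for which the current state is more informative. The function $z$ vanishes when the two treatments coincide, whereas $w$ generally does not. This asymmetry drives the small signal results below.

## 4 Optimal Treatment Allocation Strategies

### 4.1 A Two-Stage Design for General Signals

For a tree $a$ of depth $n$, let $p_a(H;\vartheta)$ be the probability of the history $H$ when the initial state has law $\mu_1(\vartheta)$. Taking gradients in $\mathcal H$, define
$$
s_a(H;\vartheta)=\nabla\log p_a(H;\vartheta),\qquad M_a(\vartheta)=n^{-1}\mathbb E_\vartheta[s_as_a^\top].
$$

**Algorithm 1.** Set $b=\lceil\log^2T\rceil$, $n=\lceil\log^3T\rceil$, $\zeta=1/\log T$ and $T_1=\lceil T/\sqrt{\log T}\rceil$.

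1. Run UR for $T_1$ steps and compute the moment estimator $\widehat\vartheta$ of Appendix B.3. Put $g=\nabla\mathrm{ATE}(\widehat\vartheta)$.
2. Choose a distribution $\alpha$ on trees to minimize $g^\top(M+\zeta\mathbb I)^{-1}g$, where $M=\sum_a\alpha_aM_a(\widehat\vartheta)$. Put $\widehat h=(M+\zeta\mathbb I)^{-1}g$.
3. Run $K=\lfloor(T-T_1)/(b+n)\rfloor$ blocks. In block $j$, apply treatment $1$ for $b$ steps. Then draw $a_j\sim\alpha$, follow it for $n$ steps, and record that history $H^{(j)}$.
4. Return the following estimate, truncated to $[-2,2]$:
$$
\mathrm{ATE}(\widehat\vartheta)+\frac1{Kn}\sum_{j=1}^K\widehat h^\top s_{a_j}(H^{(j)};\widehat\vartheta).
$$

**Theorem 3.** *Algorithm 1, which uses $S$ but no other knowledge of $\vartheta$, attains $\mathcal V(\vartheta)$ at every parameter satisfying Assumptions 2 and 3.*

Step 2 optimizes over all trees, and we make no claim of computational efficiency. For small signals, the next result shows that this optimization is unnecessary.

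### 4.2 Small Signals

Measure the signal by
$$
\delta(\vartheta)=\max_x\max\big\{\|P_1(x,\cdot)-P_{-1}(x,\cdot)\|_{\rm TV},\ \|O_1(x,\cdot)-O_{-1}(x,\cdot)\|_{\rm TV}\big\}.
$$

**Theorem 4.** *For every $\kappa\in(0,1)$ there are $\delta_0,\gamma>0$, depending only on $\kappa$, with the following property. Suppose that Assumption 2 holds, that $\delta(\vartheta)\le\delta_0$, and that for all $u,u',x,x'$,*
$$
P_u(x,\cdot)\ge\kappa P_{u'}(x',\cdot),\qquad O_u(x,\cdot)\ge\kappa O_u(x',\cdot),\qquad \operatorname{Var}_{\mu_{-1}}(v_{-1})\ge\kappa. \tag{4.1}
$$

*(a) We have $\mathcal V(\vartheta)=(\sigma_1+\sigma_{-1})^2$, so the TS design is optimal among all designs and estimators.*

*(b) Suppose that a sequence of designs satisfies $\mathbb E_{\vartheta'}N_T\ge\beta T-o(T)$, uniformly for $\vartheta'$ near $\vartheta$. Then, with any estimator,*
$$
\lim_{c\to\infty}\liminf_{T\to\infty}R_{T,c}\ge\frac{(\sigma_1+\sigma_{-1})^2}{1-\gamma\beta}.
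$$

We make three remarks. First, $v_{-1}$ is nonconstant exactly when $\mathbb E_{-1}[Y_1\mid X_0=x]$ depends on $x$. The theorem therefore applies on an open neighborhood of every positive model in which the two treatments coincide and the state predicts the outcome.

Second, part (a) is an equality at a fixed signal. No limit $\delta\to0$ is taken.

Third, part (b) applies to AT with $\beta=1$, to UR with $\beta=1/2$, and to every nonconstant periodic design. The loss persists at zero signal, and it is caused by partial observability. With an observed state and zero signal, AT, UR and two equal runs have the same limiting state–treatment frequencies. They therefore have the same variance in the formula of Glynn et al. (2020).

### 4.3 The Critical Signal

Suppose that the observation is a noisy label of the state, and consider the parameters
$$
P_u=P+u\delta Q,\qquad O_u=\mathbb I+\varepsilon L. \tag{4.2}
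$$
Here $P$ is a positive invertible stochastic matrix. The rows of $Q$ and $L$ sum to zero, and $L$ has positive off-diagonal entries. The experimenter still treats all four matrices as unknown.

Let $w_0$ and $z'$ be the values of $w$ and $\partial z/\partial\delta$ at $\delta=\varepsilon=0$. Define
$$
k(x,y)=\sum_{x'\ne y}\frac{P(x,x')L(x',y)}{P(x,y)}\{w_0(x')-w_0(y)\}^2,\qquad k_*(y)=\min_xk(x,y),
$$
and
$$
\lambda^*=\min_{y,y':\,z'(y)>z'(y')}\frac{k_*(y)+k_*(y')}{z'(y)-z'(y')}\in(0,\infty],
$$
where an empty minimum is $\infty$.

**Theorem 5.** *In (4.2), let $\delta=\lambda\varepsilon$ for a fixed $\lambda\ge0$. The following hold for all sufficiently small $\varepsilon>0$.*

*(a) If $\lambda<\lambda^*$, then $\mathcal V=V_{\rm TS}$.*

*(b) If $\lambda>\lambda^*$, then $\mathcal V<V_{\rm TS}$.*

*(c) In either case, the efficiency bound restricted to observation-agnostic designs equals $V_{\rm TS}$.*

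For example, take states $\pm1$, outcome $r(y)=y$, and $P_u(x,x')=(1+\rho xx'+u\delta x')/2$ with $0<\rho<1$. Let the label be flipped with probability $\varepsilon$. Then
$$
w_0(x)=\frac{2\rho x}{\sqrt{1-\rho^2}},\qquad z'(x)=\frac{4\rho x}{(1-\rho)(1-\rho^2)},\qquad \lambda^*=\frac{4\rho(1-\rho)^2}{1+\rho}.
$$
At $\rho=1/2$, switching starts to pay when $\delta$ exceeds one third of the misreading probability, to first order.

### 4.4 Unknown Hidden Structure

Any gain over the TS design relies on knowing the size of the hidden state. The next result allows zero entries, so it also covers fully observed chains.

**Theorem 6.** *Let $\vartheta$ have $S$ states and satisfy Assumption 1. There is a parameter $\widetilde\vartheta$ with $3S$ states, also satisfying Assumption 1, such that:*

*(a) $\widetilde\vartheta$ and $\vartheta$ have the same ATE and generate the same law of the data under every design;*

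*(b) in the model with $3S$ states, $\mathcal V(\widetilde\vartheta)=(\sigma_1+\sigma_{-1})^2$.*

Thus a procedure that beats the TS design near $\vartheta$ cannot keep its advantage uniformly near $\widetilde\vartheta$, and no experiment can distinguish the two parameters.

## 5 Discussion

### 5.1 Methodology: Where Design Gains Come From

Theorem 4 does not contradict the gains found by Sun et al. (2024). In an ARMA model, the counterpart of $h^*$ shifts each innovation by a multiple of $U_t$. That perturbation passes through the moving average filter, whereas their treatment term does not. Their model therefore excludes the least favorable direction.

When such a restriction is credible, frequent switching can help. In the unrestricted models covered by Theorem 4, it cannot.

### 5.2 Theory: Scope of the Results

Our results concern the leading term of the mean squared error in finite, time-homogeneous systems. Drift and seasonality give separate reasons to switch, and they are not modeled here. We have not obtained a closed form for (3.2) above the threshold, or a polynomial-time version of Algorithm 1.

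## References

Anandkumar, A., Hsu, D., and Kakade, S. M. (2012). A method of moments for mixture models and hidden Markov models. *COLT*.

Bojinov, I., Simchi-Levi, D., and Zhao, J. (2023). Design and analysis of switchback experiments. *Management Science*, 69.

Cappé, O., Moulines, E., and Rydén, T. (2005). *Inference in Hidden Markov Models*. Springer.

Elfving, G. (1952). Optimum allocation in linear regression theory. *Annals of Mathematical Statistics*, 23.

Farias, V. F., Li, A. A., Peng, T., and Zheng, A. (2022). Markovian interference in experiments. arXiv:2206.02371.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1.

Glynn, P., Johari, R., and Rasouli, M. (2020). Adaptive experimental design with temporal interference: a maximum likelihood approach. arXiv:2006.05591.

Greenwood, P. E. and Wefelmeyer, W. (1995). Efficiency of empirical estimators for Markov chains. *Annals of Statistics*, 23.

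Guo, W. and Liang, T. (2026). Experimental design when N equals one. arXiv:2606.28200.

Hu, Y. and Wager, S. (2023). Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. *Annals of Statistics*, 51.

Li, T., Shi, C., Wang, J., Zhou, F., and Zhu, H. (2023). Optimal treatment allocation for efficient policy evaluation in sequential decision making. *NeurIPS*.

Louis, T. A. (1982). Finding the observed information matrix when using the EM algorithm. *Journal of the Royal Statistical Society B*, 44.

Mårtensson, J. and Hjalmarsson, H. (2011). How to make bias and variance errors insensitive to system and model complexity in identification. *IEEE Transactions on Automatic Control*, 56.

Sun, K., Kong, L., Zhu, H., and Shi, C. (2024). ARMA-Design: optimal treatment allocation strategies for A/B testing in partially observable experiments. arXiv:2408.05342.

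Thorbergsson, L. and Hooker, G. (2018). Experimental design for partially observed Markov decision processes. *SIAM/ASA Journal on Uncertainty Quantification*, 6.

Wen, Q., Shi, C., Yang, Y., Tang, N., and Zhu, H. (2024). Unraveling the interplay between carryover effects and reward autocorrelations in switchback experiments. arXiv:2403.17285.

Wu, X., Wen, Q., Zhang, Y., Zhu, H., Li, T., and Shi, C. (2026). Designing time series experiments in A/B testing with transformer reinforcement learning. arXiv:2602.01853.

---

Appendix A collects preliminary lemmas. Appendix B proves Theorems 1 and 3, and Appendix C proves Theorems 2 and 4. Appendices D and E prove Theorems 5 and 6. Unless stated otherwise, constants are locally uniform in $\vartheta$ and do not depend on the horizon or the design.

## A Preliminary Lemmas

### A.1 From Information to Risk

We use the van Trees inequality (Gill and Levit, 1995) with the squared cosine prior. Consider a smooth family of laws with a common finite support, indexed by $|\xi|\le\xi_0$, with Fisher information $I(\xi)$. Let $\psi$ be smooth with $\psi'$ of constant sign. Then every estimator satisfies
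$$
\sup_\xi\mathbb E_\xi\{\widehat\psi-\psi(\xi)\}^2\ge\frac{\min_\xi\psi'(\xi)^2}{\max_\xi I(\xi)+10/\xi_0^2}.
$$
Take $\xi_0=c/(\|h\|\sqrt T)$, let $T\to\infty$, and then let $c\to\infty$. This gives the following.

**Lemma 2.** *Let $B>0$. Suppose that the information along $\vartheta+\xi h$ is at most $(B+o(1))T$, uniformly over $\xi=O(T^{-1/2})$ and over a class of designs. Then*
$$
\lim_{c\to\infty}\liminf_{T\to\infty}\inf R_{T,c}\ge\mathrm{ATE}'(h)^2/B\ge2\,\mathrm{ATE}'(h)-B,
$$
*where the infimum is over that class and all estimators.*

### A.2 Proof of Lemma 1

Under Assumption 1, the quantities $J_u,v_u,\sigma_u,q_u$ are continuous near $\vartheta$. Consider a run of $N$ steps under treatment $u$, started from any state. By (3.1),
$$
\sum_t(Y_t-J_u)=\sigma_u\sum_tD_u+O(1),\qquad \mathbb E\Big(\sum_tD_u\Big)^2=N+O(1),
$$
and the terms $D_u$ are martingale differences. So the run average has bias $O(1/N)$ and mean squared error $\sigma_u^2/N+O(N^{-3/2})$.

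For the pilot batch means $\bar Y_j$, with overall mean $\bar Y$, write
$$
\widehat\sigma_u^2=\frac1k\sum_jm(\bar Y_j-J_u)^2-m(\bar Y-J_u)^2 .
$$
Each summand is at most $4m$ and has conditional mean $\sigma_u^2+O(m^{-1/2})$ given the past. The last term has mean $O(1/k)$. By the Chebyshev and Markov inequalities, any fixed deviation of $\widehat\sigma_u^2$ from $\sigma_u^2$ has probability $O(m^2/k)=o(1/m)$.

Given the pilot, the two run lengths $n_1,n_{-1}$ are at least $T/(2m)$ for large $T$. Conditioning on the first run bounds the cross term between the two runs. The conditional mean squared error is therefore
$$
\sigma_1^2/n_1+\sigma_{-1}^2/n_{-1}+O\{(m/T)^{3/2}\}.
$$
This is always $O(m/T)$, so the deviation events contribute $o(1/T)$. Off those events, $n_u/T$ is arbitrarily close to $\sigma_u/(\sigma_1+\sigma_{-1})$. ∎

### A.3 The Information Rate

Let Assumption 2 hold, and let $\kappa_0$ be the smallest entry of $P_{\pm1}$. Given the data, and possibly the terminal state, the hidden path is a Markov chain whose law does not involve the design. Its forward transitions are proportional to $P_{U_t}(x,x')\phi_t(x')$, where $\phi_t\ge0$ does not depend on $x$. Every row thus dominates $\kappa_0\phi_t/\sum_{x'}\phi_t(x')$. The same argument applies to backward transitions, with or without conditioning on the initial state. Hence
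$$
\text{each conditional transition contracts oscillations by the factor }1-\kappa_0. \tag{A.1}
$$

Define
$$
G_{m,n}=\mathbb E\Big[\sum_{t=m+1}^n\ell_t(h)\,\Big|\,H_n,X_m,X_n\Big].
$$
This is a function of $X_m$, $X_n$ and the data in $(m,n]$. Summing a geometric series in (A.1) shows that, for fixed data,
$$
\text{the oscillation of }G_{m,n}\text{ in }(X_m,X_n)\text{ is at most }C\|h\|. \tag{A.2}
$$
Let $\bar I_n(h)$ be the maximum of $\mathbb EG_{0,n}^2$ over initial states and trees. Write $I_n^{\nu,\pi}$ for the information when $X_0$ has law $\nu$.

**Lemma 3.** *The sequence $\bar I_n(h)$ is subadditive. For every initial law $\nu$,*
$$
\bar I_n(h)-C\sqrt n\|h\|^2\le\max_aI_n^{\nu,a}(h)=\sup_\pi I_n^{\nu,\pi}(h)\le\bar I_n(h).
$$

*Proof.* The score is the same function of the history under every design. So information is linear in mixtures of trees, which gives the equality. The upper bound is Jensen's inequality.

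The conditional mean of $\Sigma_{m+n}$ given $(H_{m+n},X_0,X_m,X_{m+n})$ is $G_{0,m}+G_{m,m+n}$. Given the full past at time $m$, the second term has mean zero and second moment at most $\bar I_n$. Jensen's inequality now yields subadditivity.

For the lower bound, let $n\ge2$. By (A.2), the variables $G_{0,n}$, $G_{0,n-1}$, $G_{1,n}$ and $\mathbb E[\Sigma_n\mid H_n]$ differ pairwise by at most $C\|h\|$. Their second moments are at most $Cn\|h\|^2$, because $\Sigma_n$ is a martingale with bounded increments. These moments therefore differ by at most $e_n=C\sqrt n\|h\|^2$, under any initial law and design. In particular, $\bar I_{n-1}\le\bar I_n+e_n$.

Let the state $x$ and the tree $a$ attain $\bar I_n$. Under this tree, set
$$
f(H_1,X_1)=\bar I_{n-1}-\mathbb E[G_{1,n}^2\mid H_1,X_1]\ge0.
$$
Starting from $x$, the mean of $f$ is at most $2e_n$. The law of $(H_1,X_1)$ started from $\nu$ is at most $1/\kappa_0$ times its law started from $x$. So the mean of $f$ under $\nu$ is at most $2e_n/\kappa_0$, and
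$$
I_n^{\nu,a}\ge\bar I_{n-1}-2e_n/\kappa_0-e_n .
$$
Finally, $\bar I_{n-1}\ge\bar I_n-\bar I_1$. ∎

By Lemma 3 and subadditivity, $\Lambda(h)$ exists and equals $\inf_n\bar I_n(h)/n$. Its square root is a finite seminorm on $\mathcal H$, so $\Lambda$ is continuous.

### A.4 Identification

Let $F_{u,y}(y_1,y_3)$ be the probability of observing $(y_1,y,y_3)$ under the treatments $(1,u,1)$ when $X_0\sim\nu$. Write $F(\vartheta,\nu)$ for the collection of these matrices.

**Lemma 4.** *Under Assumptions 2 and 3, there is a smooth map $\Psi$ on a neighborhood of $F(\vartheta,\nu)$ with the following property. Whenever $F(\vartheta',\nu')$ lies in this neighborhood, $\Psi(F(\vartheta',\nu'))$ equals $\vartheta'$ up to a relabeling of the states. It equals $\vartheta'$ itself when $(\vartheta',\nu')$ is near $(\vartheta,\nu)$.*

*Proof.* Put $A=\operatorname{diag}(\nu P_1)O_1$ and $B=P_1O_1$. Both have rank $S$, and
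$$
F_{u,y}=A^\top P_u\operatorname{diag}\{O_u(\cdot,y)\}B,\qquad F_u:=\sum_yF_{u,y}=A^\top P_uB.
$$
With $^+$ denoting the pseudoinverse,
$$
F_u^+F_{u,y}=B^+\operatorname{diag}\{O_u(\cdot,y)\}B,\qquad F_1^+F_u=B^+P_1^{-1}P_uB. \tag{A.3}
$$
Choose a vector $f$ such that $O_1f$ has distinct nonzero entries. These entries are simple eigenvalues of $\sum_yf(y)F_1^+F_{1,y}$. The corresponding left eigenvectors, scaled to sum to one, are the rows of $B$. The first identity in (A.3) then gives each $O_u$. Next, $P_1=BO_1^+$, and the second identity gives $P_{-1}$.

Each step is smooth near $F(\vartheta,\nu)$ if pseudoinverses are truncated at rank $S$. If $F(\vartheta',\nu')$ is nearby, its matrices $F_u$ have rank $S$. All their factors then have rank $S$, and the same formulas recover $\vartheta'$ up to the order of the eigenvalues. Near $(\vartheta,\nu)$, this order is unchanged. ∎

## B Proofs of Theorems 1 and 3

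Let $V$ denote the right side of (3.2).

### B.1 Lower Bound

Fix $n$ and $h$. The quantity $\bar I_n(h)$ is a maximum of finitely many continuous functions of the parameter. By Lemma 3, the information along $\vartheta+\xi h$ is at most $\{\bar I_n(h)/n+o(1)\}T$, uniformly over designs and over $\xi=O(T^{-1/2})$.

Apply Lemma 2 with any $B>\bar I_n(h)/n$, and then optimize over $B$, $n$ and $h$. This gives the lower bound $V$. Together with Lemma 1, it also shows that $V\le V_{\rm TS}<\infty$.

### B.2 Upper Bound

Let the true parameter $\vartheta'$ be within $c/\sqrt T$ of $\vartheta$. Condition on a pilot estimate for which $d=\vartheta'-\widehat\vartheta$ satisfies $\|d\|\le T^{-1/3}$.

The probability $p_a$ is a sum of products of $2n+1$ smooth positive factors. Hence
$$
\|\nabla p_a\|\le Cnp_a,\qquad\|\nabla^2p_a\|\le Cn^2p_a. \tag{B.1}
$$
It follows that $\|M_a(\widehat\vartheta)-M_a(\vartheta)\|\le Cn^2T^{-1/3}$. The dependence of $\mu_1$ on the parameter adds at most $C\|h\|$ to the score along $h$. So Lemma 3 gives, for large $T$ and all $h$,
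$$
\max_ah^\top M_a(\widehat\vartheta)h\ge\Lambda(h)-C(n^{-1/2}+n^2T^{-1/3})\|h\|^2\ge\Lambda(h)-\tfrac\zeta2\|h\|^2.
$$
Smoothness of the ATE gives
$$
2g^\top h\le2\,\mathrm{ATE}'(h)+\tfrac\zeta2\|h\|^2+CT^{-2/3}/\zeta.
$$

Let $W$ be the minimum in Step 2. The function $2g^\top h-h^\top Mh-\zeta\|h\|^2$ is linear in $\alpha$ and strongly concave in $h$. By the minimax theorem and the last two displays,
$$
W=\max_h\Big\{2g^\top h-\max_ah^\top M_a(\widehat\vartheta)h-\zeta\|h\|^2\Big\}\le V+o(1).
$$
The definition of $\widehat h$ also gives
$$
M\widehat h=g-\zeta\widehat h,\qquad W=\widehat h^\top M\widehat h+\zeta\|\widehat h\|^2. \tag{B.2}
$$

After each burn-in, the conditional law of the state is within $(1-\kappa_0/2)^b$ of $\mu_1(\vartheta')$ in total variation. We may therefore couple the recorded blocks to independent blocks started from that law, with failure probability $o(1/T)$. The estimator is bounded, so this changes its risk by $o(1/T)$.

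For independent blocks, (B.1) and Taylor's theorem give
$$
n^{-1}\mathbb E_{\vartheta'}s_a(H;\widehat\vartheta)=M_a(\widehat\vartheta)d+O(n^2\|d\|^2).
$$
By (B.2), the bias before truncation is
$$
-\zeta\widehat h^\top d+O\{(1+n^2\|\widehat h\|)\|d\|^2\}.
$$
Since $\zeta\|\widehat h\|^2\le W$, its square is at most $2\zeta W\|d\|^2+o(1/T)$. By (B.1), the variance is at most $e^{Cn\|d\|}\,\widehat h^\top M\widehat h/(Kn)$. Truncation cannot increase the error, and $Kn/T\to1$. Thus
$$
T\cdot\mathrm{MSE}\le V+o(1)+C\zeta T\|d\|^2. \tag{B.3}
$$

In the definition of $\mathcal V(\vartheta)$, the procedure may depend on the center $\vartheta$. Take $\widehat\vartheta=\vartheta$, so that $T\|d\|^2\le c^2$. As $\zeta\to0$, (B.3) completes the proof of Theorem 1. ∎

### B.3 The Pilot Estimator

Write $F(\vartheta)$ for the matrices of Lemma 4 when $\nu$ is the stationary law under UR. Let $\widehat F$ be eight times the empirical frequencies of the corresponding treatment–observation triples. Choose a positive parameter $\widehat\vartheta$ that minimizes $\|F(\cdot)-\widehat F\|$ to within $1/T$.

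Each entry of $\widehat F$ is an average along a finite ergodic chain. As in Appendix A.2, its error is an average of bounded martingale differences plus $O(1/T_1)$. Therefore $\mathbb E\|\widehat F-F(\vartheta')\|^2\le C/T_1$. By Azuma's inequality, $\|\widehat F-F(\vartheta')\|\le T^{-2/5}$ with probability $1-o(1/T)$.

On this event, Lemma 4 gives, after relabeling $\widehat\vartheta$,
$$
\|d\|\le C\{\|\widehat F-F(\vartheta')\|+1/T\}\le T^{-1/3}.
$$
Relabeling acts orthogonally on $\mathcal H$, so it changes neither the objective in Step 2 nor the estimate. Averaging (B.3) over the pilot gives
$$
T\cdot\mathrm{MSE}\le V+o(1)+C\zeta T/T_1=V+o(1).
$$
This proves Theorem 3. ∎

## C Proofs of Theorems 2 and 4

Write $s=\sigma_1+\sigma_{-1}$.

### C.1 Proof of Theorem 2(a) and (b)

Keep the function $\sigma_uD_u$ fixed at $\vartheta$. Its stationary mean under $\vartheta+\xi h$ and treatment $u$ is $J_u(\vartheta+\xi h)-J_u(\vartheta)$. Its conditional mean given $X_0$ vanishes at $\xi=0$. Differentiating gives
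$$
\mathrm{ATE}'(h)=\sum_uu\,\sigma_u\,\mathbb E_u[D_u\ell_1(h)]. \tag{C.1}
$$
In particular, $\mathrm{ATE}'(h^*)=s$.

Let $\Sigma=\Sigma_T(h^*)$. Its increments are martingale differences under every design. By (3.1) and summation by parts,
$$
\mathbb E\Sigma^2=T+\mathbb E\sum_{t=1}^T\{q_{U_t}(X_{t-1})-q_{U_t}(X_t)\}=T+\mathbb E\sum_{t=1}^{T-1}\Delta_tz(X_t)+O(1).
$$
Summation by parts also gives
$$
\Sigma=\sum_{t=1}^T\frac{U_t(Y_t-J_{U_t})}{\sigma_{U_t}}+\sum_{t=1}^{T-1}\Delta_tw(X_t)+\frac{U_Tv_{U_T}(X_T)}{\sigma_{U_T}}-\frac{U_1v_{U_1}(X_0)}{\sigma_{U_1}}. \tag{C.2}
$$
The first sum is a function of $H_T$. By (A.1), the two boundary terms change the conditional variance given $H_T$ by $O(1)$. The identity in (a) now follows from
$$
I_T^\pi(h^*)=\mathbb E\Sigma^2-\mathbb E\operatorname{Var}(\Sigma\mid H_T).
$$

For the inequality, condition on $H_T$, $X_0$, $X_T$ and the states at even times. The remaining states are independent, and those at switching times have laws of the form (3.4). Hence the conditional variance in (3.3) is at least $\eta\sum_{t\text{ odd}}|\Delta_t|$. Exchanging the parities and averaging gives
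$$
\operatorname{Var}\Big(\sum_t\Delta_tw(X_t)\,\Big|\,H_T\Big)\ge\eta N_T/2. \tag{C.3}
$$
Since $|\sum_t\Delta_t|\le1$, centering $z$ at its midrange shows that $\sum_t\Delta_tz(X_t)\le N_T\operatorname{osc}(z)/2+O(1)$. This proves (a).

Part (a) implies
$$
\Lambda(h^*)=1+\lim_TT^{-1}\sup_\pi\Gamma_T(\pi). \tag{C.4}
$$
The supremum is nonnegative, because constant designs have zero surplus. If the limit is zero, taking $h=sh^*$ in (3.2) gives $\mathcal V\ge s^2$. Lemma 1 gives the reverse inequality, which proves (b). ∎

We record one consequence. The direction $h^*$ is smooth in the parameter, and $\sqrt{I_T^\pi(h)}$ is a seminorm bounded by $C\sqrt T\|h\|$. So the information along the line $\vartheta+\xi h^*(\vartheta)$ equals
$$
T+\Gamma_T(\pi)+O(1+T|\xi|), \tag{C.5}
$$
where $\Gamma_T$ is evaluated at the perturbed parameter.

### C.2 Proof of Theorem 2(c)

Let $I_n^u$ be the information under constant treatment $u$, with the initial law held fixed at $\mu_u(\vartheta)$. Write $h_u=(h_u^P,h_u^O)$.

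Apply Lemma 4 to the model in which both treatments use $(P_u,O_u)$. The mean of the empirical triple frequencies has the form $F(\vartheta',\nu')$, where $\nu'$ is an average of state laws. Since $\Psi$ is smooth, the derivative of this mean along $h$ has norm at least $c_1\|h_u\|$. The frequencies have variance $O(1/n)$. The Cramér–Rao inequality therefore gives, for large $n$,
$$
I_n^u(h)\ge c_2n\|h_u\|^2. \tag{C.6}
$$

Under constant treatment, (C.2) shows that $\mathbb E[\Sigma_n(h^*)\mid H_n]=\Sigma_n(h^*)+O(1)$. So the covariance of the observed scores along $h$ and $h^*$ is
$$
n\,u\,\mathbb E_u[D_u\ell_1(h)]+O(\sqrt n).
$$
Expanding the square and using (C.1),
$$
\sum_u\frac{\sigma_u}{s}\frac{I_n^u(h-sh^*)}n=\sum_u\frac{\sigma_u}{s}\frac{I_n^u(h)}n-2\,\mathrm{ATE}'(h)+s^2+o(1).
$$
By (C.6) and Lemma 3, there is $c_3>0$ such that, for all $h$,
$$
2\,\mathrm{ATE}'(h)-\Lambda(h)\le s^2-c_3\|h-sh^*\|^2.
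$$
If $\mathcal V=s^2$, every maximizing sequence in (3.2) converges to $sh^*$. Continuity of $\Lambda$ gives $2s^2-s^2\Lambda(h^*)=s^2$. Thus $\Lambda(h^*)=1$, and (C.4) completes the proof. ∎

### C.3 Proof of Theorem 4

In the bounds on $\eta$ and $z$ below, constants depend only on $\kappa$. Write $\mu=\mu_{-1}$ and $\delta=\delta(\vartheta)$.

By (4.1), every row of $P_u$ dominates $\kappa\mu$. So $P_u$ contracts oscillations by the factor $1-\kappa$, and $\|\mu_1-\mu\|_{\rm TV}\le\delta/\kappa$. If $g_u=f_u+P_ug_u$ for $u=\pm1$, then
$$
\operatorname{osc}g_u\le\frac{\operatorname{osc}f_u}\kappa,\qquad
\operatorname{osc}(g_1-g_{-1})\le\frac{\operatorname{osc}(f_1-f_{-1})+2\delta\operatorname{osc}g_{-1}}\kappa. \tag{C.7}
$$
Consequently $J_u$, $v_u$, $\sigma_uD_u$ and $\sigma_u^2$ are bounded, and each differs by $O(\delta)$ between the two treatments.

Put $f=\bar r_{-1}+v_{-1}$, so that $P_{-1}f=v_{-1}+J_{-1}$. Then
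$$
\sigma_{-1}^2\ge\kappa\operatorname{Var}_\mu f\ge\kappa\operatorname{Var}_\mu(P_{-1}f)\ge\kappa^2.
$$
For small $\delta$, both variances are thus bounded away from zero. Applying (C.7) to $q_u$ gives $\operatorname{osc}z=O(\delta)$.

Also $w=2v_{-1}/\sigma_{-1}+O(\delta)$, so $\operatorname{Var}_\mu w$ is bounded away from zero. By (4.1), each law in (3.4) dominates $\kappa^2P_u(x,\cdot)\ge\kappa^3\mu$. Hence $\eta\ge\kappa^3\operatorname{Var}_\mu w$.

We can therefore choose $\delta_0>0$ and $\gamma\in(0,1)$ so that $\mathrm{EI}\ge2\gamma$ whenever $\delta\le\delta_0$. Part (a) follows from Theorem 2(b).

For (b), continuity gives $\mathrm{EI}\ge\gamma$ near $\vartheta$. By (C.5) and Theorem 2(a), the information along $\vartheta+\xi h^*$ is at most $(1-\gamma\beta+o(1))T$ for $\xi=O(T^{-1/2})$. Lemma 2 finishes the proof. ∎

## D Proof of Theorem 5

Here constants depend on $P,Q,L,r,\lambda$, but not on $\varepsilon$. Assumptions 2 and 3 hold for small $\varepsilon>0$.

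At $\delta=\varepsilon=0$, the value function is nonconstant, because $P$ is invertible and $r$ is nonconstant. Since $P$ is positive, the long-run variance is then positive, and $k(x,y)>0$ for all $x,y$. The functions $w,z$ are smooth in $(\delta,\varepsilon)$ near the origin, and $z=0$ when $\delta=0$. Thus
$$
w=w_0+O(\varepsilon),\qquad z=\lambda\varepsilon z'+O(\varepsilon^2).
$$

***Expansion of the surplus.*** Fix $2\le t<T$. Given $H_T$ and any set of other states, a state differs from its label with probability at most $C\varepsilon$. Conditioning on the two neighbors of $X_t$ gives, for $x'\ne\mathbf Y_t$,
$$
\mathbb P(X_t=x'\mid H_T)=\varepsilon\,\frac{P(\mathbf Y_{t-1},x')L(x',\mathbf Y_t)P(x',\mathbf Y_{t+1})}{P(\mathbf Y_{t-1},\mathbf Y_t)P(\mathbf Y_t,\mathbf Y_{t+1})}+O(\varepsilon^2),
$$
uniformly over histories.

The variable $\Delta_t$ is determined by $(H_t,U_{t+1})$. Given these, $\mathbf Y_{t+1}$ has law $P(\mathbf Y_t,\cdot)+O(\varepsilon)$. Averaging over $\mathbf Y_{t+1}$ yields
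$$
\mathbb E\big[\Delta_t^2\operatorname{Var}\{w(X_t)\mid H_T\}\big]=\mathbb E\big[|\Delta_t|\{\varepsilon k(\mathbf Y_{t-1},\mathbf Y_t)+O(\varepsilon^2)\}\big].
$$

Every conditional transition puts mass at least $1-C\varepsilon$ on the next label, so it contracts oscillations by the factor $C\varepsilon$. The conditional mean absolute deviation of $w(X_t)$ is $O(\varepsilon)$. Therefore
$$
|\operatorname{Cov}\{w(X_t),w(X_{t+j})\mid H_T\}|\le C\varepsilon(C\varepsilon)^j,\qquad j\ge1.
$$
Finally, $\mathbb E[z(X_t)\mid H_T]=\lambda\varepsilon z'(\mathbf Y_t)+O(\varepsilon^2)$. Combining these estimates gives, uniformly over designs,
$$
\Gamma_T(\pi)=\varepsilon\,\mathbb E\sum_{t=2}^{T-1}\big\{\lambda\Delta_tz'(\mathbf Y_t)-|\Delta_t|k(\mathbf Y_{t-1},\mathbf Y_t)\big\}+O(\varepsilon^2)\,\mathbb EN_T+O(1). \tag{D.1}
$$

***Part (a).*** The nonzero values of $\Delta_t$ alternate in sign. Pair each value $1$, occurring at a label $y$, with the next value $-1$, occurring at a label $y'$. The pair contributes at most
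$$
\lambda\{z'(y)-z'(y')\}-k_*(y)-k_*(y') \tag{D.2}
$$
to the sum in (D.1). If $\lambda<\lambda^*$, this is negative for all $y,y'$. For small $\varepsilon$ we obtain $\Gamma_T(\pi)\le O(1)$, and Theorem 2(b) applies.

***Part (b).*** If $\lambda>\lambda^*$, choose $y,y'$ that make (D.2) positive. Choose $x,x'$ that attain $k_*(y)$ and $k_*(y')$, respectively. Consider the design that leaves treatment $1$ exactly when the last two labels are $(x,y)$, and leaves treatment $-1$ exactly when they are $(x',y')$.

Each pair of switches contributes exactly (D.2). Since $P$ is positive, $\mathbb EN_T$ grows linearly in $T$. For small $\varepsilon$, (D.1) shows that the surplus grows linearly too. Theorem 2(c) and Lemma 1 give $\mathcal V<V_{\rm TS}$.

***Part (c).*** Fix a small $\varepsilon$, and consider a parameter within $O(T^{-1/2})$ of (4.2). Under an observation-agnostic design, the states given all treatments form a Markov chain with kernels $P_{U_t}$. For large $T$, the conditional law of $X_t$ is therefore within $C\varepsilon+(1-\kappa_0/2)^t$ of the stationary law of $P$.

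Since $\operatorname{osc}z=O(\varepsilon)$ and $|\sum_t\Delta_t|\le1$, it follows that
$$
\mathbb E\sum_t\Delta_tz(X_t)\le C\varepsilon^2\,\mathbb EN_T+O(1).
$$
Each law in (3.4) gives mass at least $1/2$ to the label and mass at least $c_4\varepsilon$ to every other state. As $w_0$ is nonconstant, $\eta\ge c_5\varepsilon$. By (C.3), we get $\Gamma_T(\pi)\le O(1)$ for small $\varepsilon$.

Now (C.5) and Lemma 2 give the lower bound $V_{\rm TS}$. By Appendix A.2, two runs with deterministic lengths proportional to $\sigma_u(\vartheta)$ attain it. ∎

## E Proof of Theorem 6

Let $\bar q=\max_u\operatorname{osc}q_u$ and $p=1/(1+\bar q)$. Add a hidden variable $B_t\in\{-1,0,1\}$, with $B_0=0$, that evolves as follows.

- If $B_{t-1}=U_t$, then $B_t=U_t$.
- Otherwise, time $t$ is a *trial*. With probability $p$ the trial succeeds and $B_t=U_t$. If it fails, $B_t=0$.

Call time $t$ *active* if $B_t=U_t$. Having drawn $B_t$, generate $(X_t,\mathbf Y_t)$ from $\vartheta+\xi h^*$ at active times and from $\vartheta$ at other times. For small $|\xi|$, this defines a line of POMDPs with $3S$ states and a common support. Let $\widetilde\vartheta$ be the point $\xi=0$.

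At $\widetilde\vartheta$, the added variable affects nothing else, which proves (a). Under constant treatment $u$, it is absorbed at $u$. Hence $\widetilde\vartheta$ satisfies Assumption 1, with the same $\sigma_u$ as $\vartheta$. The ATE along the line is $\mathrm{ATE}(\vartheta+\xi h^*)$. By the derivation of (C.1), its derivative at zero is $\sigma_1+\sigma_{-1}$.

Revealing all hidden variables can only increase the information. By (3.1), under any design the information at $\xi$ is at most
$$
\mathbb E\sum_{t\text{ active}}\{1+q_{U_t}(X_{t-1})-q_{U_t}(X_t)\}+O(T|\xi|).
$$
The active times split into stretches of constant treatment, each beginning with a successful trial. On each stretch, the terms in $q$ telescope to at most $\bar q$.

Let $Z$ be the number of trials. The expected number of stretches is $p\,\mathbb EZ$, and the expected number of inactive times is $(1-p)\,\mathbb EZ$. The information is therefore at most
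$$
T-(1-p)\,\mathbb EZ+p\bar q\,\mathbb EZ+O(T|\xi|)=T+O(T|\xi|).
$$
Lemma 2 gives the lower bound $(\sigma_1+\sigma_{-1})^2$. Lemma 1, applied at $\widetilde\vartheta$, shows that the TS design attains it. ∎
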